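# ON THE INERTIAL RELAXED CQ ALGORITHM WITH BALANCED PARAMETERS: A STABILITY THRESHOLD AND LIMIT CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the anchored inertial relaxed CQ algorithm when its steps vanish and the ratio of the anchoring parameter to the step tends to $\kappa\ge0$, with slow variation if $\kappa=0$. For consistent linear systems in finite dimensions we find the exact condition number $\chi_*(\kappa)$ at which the dynamics of the normalized error can first lose stability. For example, $\chi_*(0)=2+\sqrt3$. Below this threshold there is one equilibrium, and it is locally attracting in every dimension. It attracts all runs if there are at most two distinct singular values, if $\kappa\ge2$, or if the condition number is below $\sqrt{8+16\kappa}$. Just above the threshold there are $2\times2$ systems with persistent cycles or with two attracting limits. Under a smaller bound and for $\kappa>0$, we also prove strong convergence for the problem $Ax\in Q$ in Hilbert spaces, with $A$ surjective.

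**Keywords.** Condition number; Limit cycle; Relaxed CQ algorithm; Self-adaptive step; Split feasibility problem.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between Hilbert spaces, and let $C=\{c\le0\}$ and $Q=\{q\le0\}$ be level sets of convex functions. The split feasibility problem (SFP) [1] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [2] solves it by projections. Yang [3] replaced the two sets by half-spaces, and López et al. [4] introduced a step that needs no knowledge of $\|A\|$. Gibali, Mai and Vinh [5] added inertia and anchoring:

$$
\begin{cases}
w^k=x^k+\alpha_k(x^k-x^{k-1}),\\
v^k=P_{C_k}\big(w^k-\lambda_k\nabla f_k(w^k)\big),\\
x^{k+1}=(1-\beta_k-\gamma_k)w^k+\beta_kv^k.
\end{cases}\tag{1.1}
$$

Here $C_k$ and $Q_k$ come from linearizing $c$ at $w^k$ and $q$ at $Aw^k$. The inertia satisfies $\alpha_k\|x^k-x^{k-1}\|\le\varepsilon_k$, and

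$$
f_k=\tfrac12\|(I-P_{Q_k})A\,\cdot\|^2,\qquad
\lambda_k=\frac{\rho_kf_k(w^k)}{\|\nabla f_k(w^k)\|^2+\|w^k-P_{C_k}w^k\|^2}.
$$

The step is taken to be zero when the denominator vanishes.

Strong convergence to the minimum-norm solution $\bar z$ is proved in [5] under conditions that include $\inf_k\beta_k(1-\beta_k-\gamma_k)>0$. Li, Wang and Yu [6] weakened this condition to

$$
\gamma_k/\big(\beta_k(1-\beta_k-\gamma_k)\big)\to0,\tag{1.2}
$$

which lets $\beta_k$ vanish. Two schedules with $\rho_k=2$ and $\beta_k=k^{-1/2}$ appear in their paper:

- (S0) $\gamma_k=k^{-1}$ and $\varepsilon_k=k^{-2}$;
- (S1) $\gamma_k=k^{-1/2}$ and $\varepsilon_k=k^{-1}$.

Schedule (S0) is used in their experiments. Schedule (S1) is listed in [6, Remark 3.2] as admissible for [5], but it satisfies neither the condition of [5] nor (1.2). This raises a question: *if relaxation and anchoring vanish at the same rate, do the iterates still converge, and to what?*

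For a fixed nonexpansive operator, such a balance amounts to a fixed Tikhonov regularization. The regularized map is then a contraction, and its fixed point lies on Browder's approximating curve [7, 8]; see [9, 10] for related anchored methods. This argument does not apply to (1.1), because the self-adaptive step defines a subgradient projector, which need not be nonexpansive [11]. Oscillations of adaptive gradient methods are known for steps that do not vanish [12, 13]. Those found below persist as the steps tend to zero. We know of no earlier analysis of (1.1) in the balanced regime.

Put $t_k=\beta_k\rho_k/2>0$ and $\kappa_k=\gamma_k/t_k>0$. We assume:

- (h1) $t_k\to0$ and $\sum_k t_k=\infty$;
- (h2) $\kappa_k\to\kappa\in[0,\infty)$ and $\varepsilon_k/\gamma_k\to0$;
- (h3) if $\kappa=0$, then $\kappa_k/\kappa_{k+1}=1+o(t_k)$.

Schedule (S0) satisfies these with $\kappa=0$, and (S1) satisfies them with $\kappa=1$. Define the normalized error

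$$
y^k=\frac{x^k-\bar z}{\eta_k},\qquad \eta_k=\begin{cases}\kappa,&\kappa>0,\\ \kappa_k,&\kappa=0.\end{cases}
$$

For $\kappa>0$, convergence of $y^k$ is the same as convergence of $x^k$. For $\kappa=0$, it gives the leading term of the error.

Our main results concern a consistent linear system $Ax=b$ with condition number $\chi$. Define $\chi_*(\kappa)>1$ by

$$
\Big(\chi_*+\frac1{\chi_*}\Big)^2=\min\Big\{16(1+\kappa),\ \frac{4(\kappa+2)(2\kappa+1)}{\kappa}\Big\},\tag{1.3}
$$

where the second entry is $+\infty$ for $\kappa=0$. The first entry is the smaller one exactly when $\kappa<\kappa_0:=(1+\sqrt{17})/4$. In particular,

$$
\chi_*(0)=2+\sqrt3,\qquad \chi_*(1)=2\sqrt2+\sqrt7 .
$$

Theorem 3.1 proves local convergence whenever $\chi<\chi_*(\kappa)$, and global convergence in the cases listed in the abstract. Theorem 3.2 shows that the threshold cannot be raised: cycles appear beyond it if $\kappa<\kappa_0$, and competing limits appear if $\kappa\ge\kappa_0$. Theorem 3.3 treats general convex sets $Q$, with $C=H_1$. Section 4 applies the results to (S0) and (S1).

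## 2. Preliminary

Throughout, $c\equiv-1$ and $q=\operatorname{dist}(\cdot,Q)$, where $Q$ is nonempty, closed and convex. Then $C_k=H_1$ and $P_{Q_k}Aw^k=P_QAw^k$, so (1.1) becomes

$$
x^{k+1}=(1-\gamma_k)w^k-t_kF(w^k),\qquad \|w^k-x^k\|\le\varepsilon_k,\tag{2.1}
$$

where

$$
F(x)=\frac{\|r\|^2}{\|A^*r\|^2}A^*r,\qquad r=(I-P_Q)Ax,
$$

and $F(x)=0$ if $r=0$. A *run* is a sequence satisfying (2.1).

We use three known results. The first is the ODE method. The second is an area-contraction criterion that goes back to Smith [15].

**Lemma 2.1** ([14, Proposition 4.1 and Theorem 5.7]). *Let $X:\mathbb R^n\to\mathbb R^n$ be Lipschitz and let (h1) hold. If $\{y^k\}$ is bounded and $y^{k+1}=y^k+t_kX(y^k)+o(t_k)$, then its cluster set is compact and is mapped onto itself by the flow of $\dot y=X(y)$.*

**Lemma 2.2** ([16, Theorem 3.5]). *Let $X$ be a $C^1$ vector field on a simply connected open set $D\subset\mathbb R^n$, $n\ge2$, with a compact absorbing set and exactly one zero. Suppose that, everywhere in $D$, the two largest eigenvalues of the symmetric part of $DX$ have negative sum. Then the zero is globally asymptotically stable in $D$.*

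**Lemma 2.3** ([17]). *Let (h1) hold and $\delta>0$. If $a_k\ge0$ and $a_{k+1}\le(1-\delta t_k)a_k+o(t_k)$, then $a_k\to0$.*

## 3. Convergence analysis

Conditions (h1)–(h3) hold throughout this section. Until Theorem 3.3, the spaces are finite-dimensional and $Q=\{b\}$ with $0\ne b\in\operatorname{ran}A$. The initial points lie in $\operatorname{ran}A^*$, which is no restriction if $A$ is injective.

All iterates then stay in $\operatorname{ran}A^*$. We identify this space with $\mathbb R^n$ so that

$$
M:=A^*A=\operatorname{diag}(M_1,\dots,M_n),\qquad 0<M_1\le\dots\le M_n .
$$

Put $\chi=\sqrt{M_n/M_1}$ and $s=\chi+1/\chi$. We have $F(x)=G(x-\bar z)$, where $G(0)=0$ and

$$
G(y)=\ell(y)My,\qquad \ell(y)=\frac{\langle y,My\rangle}{\|My\|^2}\in[M_n^{-1},M_1^{-1}].
$$

The map $G$ is homogeneous of degree one and smooth away from $0$, hence Lipschitz. The limiting vector field is

$$
X(y)=-\bar z-\kappa y-G(y).
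$$

We write $\Lambda$ for the cluster set of $\{y^k\}$.

**Lemma 3.1.** *There are $\delta_k\to0$, independent of the run, such that*

$$
\|y^{k+1}-y^k-t_kX(y^k)\|\le\delta_kt_k(1+\|y^k\|).\tag{3.1}
$$

*There is an open half-space $D$, with $0\notin D$, containing a compact set $K$ that absorbs every bounded set under the flow of $X$. Each sequence $\{y^k\}$ is bounded, and $\Lambda$ is an invariant subset of $K$. In particular, $\|x^k-\bar z\|$ is exactly of order $\eta_k$.*

*Proof.* Put $\tilde y^k=(w^k-\bar z)/\eta_k$. By (2.1) and homogeneity,

$$
\frac{\eta_{k+1}}{\eta_k}\,y^{k+1}=\tilde y^k-t_k\Big(\frac{\kappa_k}{\eta_k}\bar z+\kappa_k\tilde y^k+G(\tilde y^k)\Big).\tag{3.2}
$$

Here $\kappa_k/\eta_k\to1$, $\eta_k/\eta_{k+1}=1+o(t_k)$, and $\|\tilde y^k-y^k\|\le\varepsilon_k/\eta_k=o(t_k)$. This gives (3.1).

Next,

$$
\langle X(y),y\rangle\le\|\bar z\|\|y\|-\chi^{-2}\|y\|^2 .
$$

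Let $R=2\chi^2\|\bar z\|$. The flow carries each bounded set into the ball $\|y\|\le R$ and keeps it there. By (3.1), for large $k$ we have $\|y^{k+1}\|\le\|y^k\|$ if $\|y^k\|\ge R$, and $\|y^{k+1}\|\le R+1$ otherwise. Thus $\{y^k\}$ is bounded.

Choose $i$ with $\bar z_i\ne0$, and orient the axis so that $\bar z_i>0$. Along the flow,

$$
\dot y_i=-\bar z_i-(\kappa+\ell(y)M_i)y_i,\qquad 0<\ell(y)M_i\le\chi^2 .
$$

Hence $\dot y_i\le-\bar z_i/2$ whenever $y_i\ge-d$, where $d=\bar z_i/(2\kappa+2\chi^2)$. Take $D=\{y_i<0\}$ and $K=\{\|y\|\le R,\ y_i\le-d\}$. By Lemma 2.1, $\Lambda$ is invariant, so it lies in $K$. □

For $y\ne0$, write

$$
u=\frac{My}{\|My\|},\qquad B=\ell(y)M=\operatorname{diag}(h_1,\dots,h_n),\qquad p=\sqrt{h_1h_n}.
$$

Then $h_1+h_n=sp$ and $h_n=\chi p$. The definition of $\ell$ gives

$$
\sum_iu_i^2=\sum_iu_i^2/h_i=1,\tag{3.3}
$$

so $h_1\le1\le h_n$. Define

$$
\mathcal T(p)=2p^2-sp+2+2\kappa,\qquad
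\mathcal D(p)=(2\kappa+1)p^2-\kappa sp+\kappa(\kappa+2).
$$

By their discriminants, both polynomials are positive on $(0,\infty)$ if and only if $\chi<\chi_*(\kappa)$. Finally, put

$$
m(\sigma)=\sum_i\frac{u_i^2}{\sigma+h_i},\qquad \Delta(\sigma)=2(1+\sigma)m(\sigma)-1 .
$$

**Lemma 3.2.** *For $y\ne0$ and $\operatorname{Re}\sigma\ge0$,*

$$
DG(y)=B+2u(u-Bu)^{\mathsf T},\qquad \det(\sigma I+DG(y))=\det(\sigma I+B)\,\Delta(\sigma).\tag{3.4}
$$

*For real $\sigma\ge0$,*

$$
\Delta(\sigma)\ge\frac{(\sigma-\kappa)^2+\mathcal T(p)(\sigma-\kappa)+\mathcal D(p)}{(\sigma+h_1)(\sigma+h_n)}.\tag{3.5}
$$

*If $n=2$, equality holds, $\operatorname{tr}DX(y)=-\mathcal T(p)$ and $\det DX(y)=\mathcal D(p)$.*

*Proof.* We have $\nabla\ell(y)=2(u-Bu)/\|My\|$, which gives the formula for $DG$. The determinant formula is the usual one for a rank-one update.

For $\sigma>0$, (3.3) gives

$$
0\le\sum_iu_i^2\,\frac{(h_i-h_1)(h_n-h_i)}{h_i(\sigma+h_i)}
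=-1+(\sigma+sp)\,m(\sigma)-\frac{p^2}{\sigma}\big(1-m(\sigma)\big).
$$

Thus $m(\sigma)\ge(\sigma+p^2)/(\sigma^2+sp\sigma+p^2)$, and this also holds at $\sigma=0$. Substitution into $\Delta$ gives (3.5). If $n=2$, every term of the sum vanishes, so equality holds. The trace and determinant are then read from (3.4). □

The next lemma shows that two singular values are the worst case for stability in every dimension.

**Lemma 3.3.** *If $\chi<\chi_*(\kappa)$, then all eigenvalues of $DX(y)$ have negative real part, for every $y\ne0$.*

*Proof.* Suppose that $\sigma-\kappa$ is an eigenvalue and $a:=\operatorname{Re}\sigma\ge\kappa$. By (3.4), $\Delta(\sigma)=0$. By (3.5), $\sigma$ is not real. Put $N=|\sigma|^2$ and

$$
\pi_i=\frac{2|1+\sigma|^2u_i^2}{h_i|h_i+\sigma|^2},\qquad \mu_j=\sum_i\pi_ih_i^j .
$$

The equation $\Delta(\sigma)=0$ reads $\mu_2+\bar\sigma\mu_1=1+\bar\sigma$. Hence $\mu_1=\mu_2=1$. The two identities (3.3) become

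$$
\mu_3+2a\mu_2+N\mu_1=\mu_2+2a\mu_1+N\mu_0=2+4a+2N .
$$

Therefore $\mu_3=2+2a+N$ and $\mu_0=2+(1+2a)/N$.

Now use $\sum_i\pi_ih_i^j(h_i-h_1)(h_n-h_i)\ge0$ for $j=0$ and $j=1$. This gives

$$
sp\ge1+2p^2+(1+2a)\frac{p^2}{N},\qquad sp\ge2+2a+N+p^2 .
$$

Apply the first inequality if $N\le p^2$, and the second if $N\ge p^2$. In both cases $sp\ge2+2a+2p^2$. So $\mathcal T(p)\le2(\kappa-a)\le0$, a contradiction. □

**Lemma 3.4.** *The zeros of $X$ are the points $y=-(\kappa I+\ell M)^{-1}\bar z$ for which $\ell>0$ solves*

$$
\Theta(\ell):=\sum_i\bar z_i^2\,\frac{M_i(\ell M_i-1)}{(\kappa+\ell M_i)^2}=0 .
$$

*There is at least one zero, and $\Theta'(\ell)=\|My\|^2\Delta(\kappa)$ at each of them. If $\mathcal D>0$ on $(0,\infty)$, the zero is unique.*

*Proof.* For such $y$ we have $\Theta(\ell)=\ell\|My\|^2-\langle y,My\rangle$, which vanishes exactly when $\ell(y)=\ell$. A root exists because $\Theta(M_n^{-1})\le0\le\Theta(M_1^{-1})$. At a root,

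$$
\Theta'(\ell)=\|My\|^2\sum_iu_i^2\,\frac{\kappa+2-h_i}{\kappa+h_i}=\|My\|^2\Delta(\kappa).
$$

If $\mathcal D>0$, then (3.5) gives $\Theta'>0$ at every root, so there is only one. □

**Lemma 3.5.** *Let $n\ge2$ and $y\ne0$. Let $\nu_1\ge\nu_2$ be the two largest eigenvalues of the symmetric part of $M^{1/2}DX(y)M^{-1/2}$. If $\chi^2<8(1+2\kappa)$, then $\nu_1+\nu_2<0$.*

*Proof.* Put $e=B^{-1/2}u$ and $d=Be-e$. By (3.3), $\|e\|=1$ and $d\perp e$. By (3.4),

$$
M^{1/2}DG(y)M^{-1/2}=B-2(e+d)d^{\mathsf T}.
$$

The symmetric part in question is therefore $\Sigma-\kappa I$, where

$$
\Sigma=-B+2dd^{\mathsf T}+ed^{\mathsf T}+de^{\mathsf T}.
$$

For $\xi\perp d$ we have $\langle\Sigma\xi,\xi\rangle=-\langle B\xi,\xi\rangle$. The min–max principle gives $\nu_2+\kappa\le-h_1$.

Also $\Sigma e=-e$. For a unit vector $\xi\perp e$, the compression of $B$ to $\operatorname{span}\{e,\xi\}$ has matrix

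$$
\begin{pmatrix}1&\langle d,\xi\rangle\\ \langle d,\xi\rangle&\langle B\xi,\xi\rangle\end{pmatrix}.
$$

Its eigenvalues satisfy $h_1\le\omega_1\le1\le\omega_2\le h_n$, and

$$
\langle\Sigma\xi,\xi\rangle=2\langle d,\xi\rangle^2-\langle B\xi,\xi\rangle=\omega_1+\omega_2-1-2\omega_1\omega_2 .
$$

The last expression is decreasing in $\omega_1$ and affine in $\omega_2$. Since also $-1\le-h_1$,

$$
\nu_1+\kappa\le\max\{-h_1,\ h_1+h_n-1-2p^2\}.
$$

Adding the two estimates and using $\chi p-2p^2\le\chi^2/8$, we obtain

$$
\nu_1+\nu_2\le\max\{-2h_1,\ \chi^2/8-1\}-2\kappa<0 .\qquad\square
$$

Call a zero $y_*$ of $X$ *locally attracting* if there are a neighbourhood $U$ of $y_*$ and an index $k_0$ with the following property: every run with $y^k\in U$ for some $k\ge k_0$ satisfies $y^k\to y_*$.

**Theorem 3.1.** *Suppose that $\chi<\chi_*(\kappa)$. Then $X$ has a unique zero $y_*$, and it is locally attracting. Moreover, $y^k\to y_*$ for every run if one of the following holds:*

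- *(i) $A$ has at most two distinct nonzero singular values;*
- *(ii) $\chi^2<8(1+2\kappa)$;*
- *(iii) $\kappa\ge2$.*

*Proof.* Uniqueness follows from Lemma 3.4. By Lemma 3.3, the eigenvalues of $DX(y_*)$ have negative real part. Lyapunov's equation then provides an inner product $(\cdot,\cdot)$, with norm $|\cdot|$, and $\delta>0$ such that

$$
(X(y),y-y_*)\le-2\delta|y-y_*|^2
$$

on a ball $U$ about $y_*$. For large $k$ and $y^k\in U$, (3.1) gives

$$
|y^{k+1}-y_*|\le(1-\delta t_k)|y^k-y_*|+o(t_k),
$$

uniformly over runs. So the run stays in $U$, and it converges by Lemma 2.3.

If $n=1$, then $X(y)=-\bar z-(1+\kappa)y$, and $\Lambda=\{y_*\}$ by Lemma 3.1. Let $n\ge2$.

Under (ii), apply Lemma 2.2 on the half-space $D$, in the coordinates $M^{1/2}y$. Its hypotheses hold by Lemmas 3.1 and 3.5. Thus $y_*$ is globally asymptotically stable in $D$, and it attracts compact subsets of $D$ uniformly. Since $\Lambda\subset D$ is compact and invariant, $\Lambda=\{y_*\}$.

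Under (i), let $V$ be spanned by the components of $\bar z$ in the eigenspaces of $M$. Then $\dim V\le2$ and $V$ is invariant under the flow. The component of a trajectory in $V^\perp$ solves $\dot\xi=-(\kappa I+\ell(y)M)\xi$ and decays at a uniform exponential rate. Hence $\Lambda\subset V$. On $V$ the field has the same form, with $n\le2$. For $n=2$, the sum in Lemma 2.2 is $\operatorname{tr}DX=-\mathcal T(p)<0$, and the preceding argument applies.

Under (iii), formula (1.3) gives

$$
\chi^2<s^2-2<8\kappa+18+8/\kappa\le16\kappa+8,
$$

so (ii) holds. □

**Remark 3.1.** The limit is explicit. If $\kappa=0$, then

$$
y_*=-\frac{\|\bar z\|^2}{\langle\bar z,M^{-1}\bar z\rangle}\,M^{-1}\bar z .\tag{3.6}
$$

If $\kappa>0$, put $\mu=\kappa/\ell(y_*)$. The limit of $x^k$ is the Tikhonov solution $x_*=(M+\mu I)^{-1}A^*b$, and

$$
\|Ax_*-b\|^2=\kappa\mu\|x_*\|^2 .
$$

This is the stationarity equation in Regińska's parameter choice rule [18].

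**Remark 3.2.** One range is left open. If $\kappa<2$, there are at least three distinct singular values, and $\sqrt{8+16\kappa}\le\chi<\chi_*(\kappa)$, we prove only local attraction. Lemma 3.3 holds at every nonzero point, but such a property does not in general imply global stability in dimension three or more [19].

We now turn to condition numbers above the threshold.

**Lemma 3.6.** *Let $n=2$. Suppose that $X$ has exactly one zero $y_*$, and that $\mathcal T(p)<0<\mathcal D(p)$ there. For each run, either $y^k\to y_*$ or $\Lambda$ contains a nonconstant periodic orbit of $X$. The second alternative holds:*

- *(i) whenever $\|y^k-y_*\|\ge r$ for some $k\ge k_0(r)$, where $r>0$ is arbitrary and $k_0(r)$ is independent of the run;*
- *(ii) for Lebesgue-almost every starting point, if $\alpha_k\equiv0$.*

*Proof.* Both eigenvalues of $DX(y_*)$ have positive real part. So there are an inner product, with norm $|\cdot|$, and $\delta,R>0$ such that

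$$
(X(y)-X(y'),y-y')\ge\delta|y-y'|^2\tag{3.7}
$$

on $U=\{y:|y-y_*|\le R\}$.

Fix $0<r<R$ and let $k$ be large. If $r\le|y^k-y_*|\le R$, then (3.1) and (3.7) give

$$
|y^{k+1}-y_*|\ge(1+\delta t_k)|y^k-y_*|-o(t_k)\ge r .
$$

If $|y^k-y_*|>R$, the same lower bound $r$ holds, since the step has length $O(t_k)(1+|y^k|)$. Thus a run that is outside the ball of radius $r$ at a late index stays outside it.

Consequently, either $y^k\to y_*$ or $y_*\notin\Lambda$. In the latter case $\Lambda\subset D$ is compact, invariant and free of equilibria. By the Poincaré–Bendixson theorem it contains a periodic orbit. This proves the alternative and (i).

For (ii), write (3.2) as $y^{k+1}=\Psi_k(y^k)$. By (3.7), for large $k$,

$$
|\Psi_k(y)-\Psi_k(y')|\ge|y-y'|\qquad(y,y'\in U).
$$

Hence, for each large $j$, at most one value of $y^j$ gives a run that stays in $U$ from then on and converges to $y_*$. It remains to show that preimages of null sets under each $\Psi_k$ are null.

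By Lemma 3.2, the Jacobian determinant of $\Psi_k$ is a positive multiple of

$$
(1-\gamma_k)^2-(1-\gamma_k)t_k(2p^2-sp+2)+t_k^2p^2 .
$$

This is a nonzero polynomial in $p$. Since $\chi>1$, each level set of $y\mapsto p$ lies in at most two lines. Thus $\Psi_k$ is a local diffeomorphism outside finitely many lines, which proves the claim. □

**Theorem 3.2.** *Let $\kappa\ge0$ and $\bar\chi>\chi_*(\kappa)$. There is a $2\times2$ system $Ax=b$ with $\chi<\bar\chi$ such that, for all parameters satisfying (h1)–(h3) with this $\kappa$:*

- *(i) if $\kappa<\kappa_0$, the conclusions of Lemma 3.6 hold; in particular, without inertia $\{y^k\}$ fails to converge for almost every starting point;*
- *(ii) if $\kappa\ge\kappa_0$, then $X$ has two distinct locally attracting zeros.*

*Proof.* Take $A=\operatorname{diag}(1,\chi)$ and $b_1b_2\ne0$. With $p=\ell\chi$, the equation $\Theta(\ell)=0$ becomes

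$$
\frac{b_2^2}{b_1^2}=\mathcal R(p):=\frac{(1-p/\chi)(\kappa+p\chi)^2}{(p\chi-1)(\kappa+p/\chi)^2},\qquad \frac1\chi<p<\chi .\tag{3.8}
$$

On this interval $\mathcal R$ is positive, with limits $+\infty$ at the left end and $0$ at the right end. So every $p$ in it corresponds to a zero of $X$ for a suitable $b$.

Moreover, $\Theta$ is a positive function times $b_2^2/b_1^2-\mathcal R$. By Lemmas 3.2 and 3.4, $\mathcal R'$ has the sign of $-\mathcal D$. For positive $p$ outside the interval we have $sp\le p^2+1$, so $\mathcal T(p)>0$ and $\mathcal D(p)>0$.

(i) Choose $\chi$ slightly larger than $\chi_*$. Then $s^2>16(1+\kappa)$, while $\mathcal D$ is still positive on $(0,\infty)$. We have $\mathcal T(s/4)<0$, so $s/4$ lies in the interval. Choose $b$ so that $p=s/4$ solves (3.8). This zero is unique by Lemma 3.4, and Lemma 3.6 applies.

(ii) At $\chi=\chi_*$, the polynomial $\mathcal D$ has the double root

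$$
p_0=\sqrt{\kappa(\kappa+2)/(2\kappa+1)},
$$

and $p_0<\kappa$ because $\kappa>1$. For slightly larger $\chi$ it has two roots $p_1<p_2<\kappa$. The function $\mathcal R$ decreases up to $p_1$, increases up to $p_2$, and then decreases.

Choose $b_2^2/b_1^2$ slightly below $\mathcal R(p_2)$. Then (3.8) has solutions $p'<p_1$ and $p''\in(p_2,\kappa)$. At both, $\mathcal D>0$ and

$$
\kappa\,\mathcal T(p)=\mathcal D(p)+\kappa^2-p^2>0 .
$$

The eigenvalues of $DX$ therefore have negative real part at both zeros. Each is locally attracting, by the first step in the proof of Theorem 3.1. □

A smaller bound on the condition number gives convergence for every convex set $Q$.

**Theorem 3.3.** *Let $H_1,H_2$ be Hilbert spaces, let $Q$ be nonempty, closed and convex, and let $\kappa>0$. Suppose that the spectrum of $AA^*$ lies in $[M_1,\chi^2M_1]$, where $M_1>0$ and*

$$
(\chi+1/\chi)^2<4(2+\kappa).
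$$

*Then every run of (2.1) converges strongly to the unique zero $x_*$ of $\kappa I+F$. This point solves the SFP only if $0\in Q$.*

*Proof.* The map $F$ is Lipschitz, since it is a Lipschitz homogeneous function of $r$. Fix $x$ and $v$, and consider $r$ and $F$ along the segment $x+\tau v$. Both are differentiable for almost every $\tau$, and $\dot F=0$ almost everywhere on the set where $r=0$.

At almost every other $\tau$, the identity $I-P_Q=\nabla\frac12\operatorname{dist}(\cdot,Q)^2$ and the firm nonexpansiveness of this map give

$$
\langle r,\dot r\rangle=\langle r,Av\rangle,\qquad \|\dot r\|^2\le\langle\dot r,Av\rangle .
$$

Put $\ell=\|r\|^2/\|A^*r\|^2$ and $u=A^*r/\|A^*r\|$. Differentiating $F=\ell A^*r$, we find

$$
\begin{aligned}
\langle\dot F,v\rangle
&=\ell\langle\dot r,Av\rangle+2\langle u,v\rangle^2-2\ell\langle u,v\rangle\langle Au,\dot r\rangle\\
&\ge\big(2-\ell\|Au\|^2\big)\langle u,v\rangle^2 .
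\end{aligned}
$$

The Kantorovich inequality gives

$$
\ell\|Au\|^2=\frac{\|r\|^2\|AA^*r\|^2}{\langle r,AA^*r\rangle^2}\le\frac{s^2}4,\qquad s=\chi+\frac1\chi .
$$

After integration, $\kappa I+F$ is strongly monotone with modulus $\delta=\kappa-\max\{0,s^2/4-2\}>0$. Being also Lipschitz, it has a unique zero $x_*$.

By (2.1), $x^{k+1}=w^k-t_k(\kappa I+F)w^k-t_k(\kappa_k-\kappa)w^k$. Since $\varepsilon_k=o(t_k)$, for large $k$,

$$
\|x^{k+1}-x_*\|\le(1-\delta t_k/2)\|x^k-x_*\|+o(t_k).
$$

Lemma 2.3 gives convergence. Finally, if $Ax_*\in Q$, then $F(x_*)=0$. Hence $x_*=0$ and $0\in Q$. □

## 4. Demonstration examples

**Example 4.1.** Use (S1) with $A=\operatorname{diag}(1,4\sqrt2)$ and $b=(3,7)^{\mathsf T}$. Here $\kappa=1$ and $s^2=1089/32<36$, so $\mathcal D>0$ and $X$ has one zero. In terms of $\ell$, equation (3.8) reads

$$
\frac{(1-\ell)(1+32\ell)^2}{(32\ell-1)(1+\ell)^2}=\frac{49}9 .
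$$

The left side exceeds $5.55$ at $\ell=1/4$ and is below $5.42$ at $\ell=3/10$. So the root lies between these values. On this interval $\mathcal T=64\ell^2-33\ell+4<0$, and Lemma 3.6 applies.

Without inertia, for almost every starting point the iterates $x^k$ accumulate on a closed curve and do not converge. With inertia, the same happens for runs started at a sufficiently late index, at a fixed positive distance from the equilibrium.

**Example 4.2.** Use (S0), which satisfies the hypotheses of [6]. For every linear system of Section 3, Lemma 3.1 shows that $\|x^k-\bar z\|$ is exactly of order $k^{-1/2}$. By Theorem 3.1, $\sqrt k\,(x^k-\bar z)$ converges to the vector (3.6) if $\chi<2\sqrt2$. In the plane it does so for all $\chi<2+\sqrt3$.

Now take $A=\operatorname{diag}(1,4)$ and $b=(1,8)^{\mathsf T}$, so that $\bar z=(1,2)^{\mathsf T}$. At the unique zero of $X$ we have $p=1$, $\mathcal T(p)=-1/4$ and $\mathcal D(p)=1$. Thus $x^k\to\bar z$, but without inertia $\sqrt k\,(x^k-\bar z)$ accumulates on a closed curve for almost every starting point.

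## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441–453.

[3] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Probl. 20 (2004), 1261–1266.

[4] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012), 085004.

[5] A. Gibali, D.T. Mai, N.T. Vinh, A new relaxed CQ algorithm for solving split feasibility problems in Hilbert spaces and its applications, J. Ind. Manag. Optim. 15 (2019), 963–984.

[6] H. Li, F. Wang, H. Yu, On the inertial relaxed CQ algorithm in Hilbert spaces, J. Nonlinear Var. Anal. 5 (2021), 549–559.

[7] F.E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Ration. Mech. Anal. 24 (1967), 82–90.

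[8] F. Wang, H.K. Xu, Approximating curve and strong convergence of the CQ algorithm for the split feasibility problem, J. Inequal. Appl. 2010 (2010), 102085.

[9] R.I. Boţ, E.R. Csetnek, D. Meier, Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces, Optim. Methods Softw. 34 (2019), 489–514.

[10] Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905 (2026).

[11] H.H. Bauschke, C. Wang, X. Wang, J. Xu, On subgradient projectors, SIAM J. Optim. 25 (2015), 1064–1082.

[12] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11 (1959), 1–16.

[13] K. van den Doel, U. Ascher, The chaotic nature of faster gradient descent methods, J. Sci. Comput. 51 (2012), 560–581.

[14] M. Benaïm, Dynamics of stochastic approximation algorithms, in: Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999, 1–68.

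[15] R.A. Smith, Some applications of Hausdorff dimension inequalities for ordinary differential equations, Proc. Roy. Soc. Edinburgh Sect. A 104 (1986), 235–259.

[16] M.Y. Li, J.S. Muldowney, A geometric approach to global-stability problems, SIAM J. Math. Anal. 27 (1996), 1070–1083.

[17] H.K. Xu, Iterative algorithms for nonlinear operators, J. Lond. Math. Soc. 66 (2002), 240–256.

[18] T. Regińska, A regularization parameter in discrete ill-posed problems, SIAM J. Sci. Comput. 17 (1996), 740–749.

[19] A. Cima, A. van den Essen, A. Gasull, E. Hubbers, F. Mañosas, A polynomial counterexample to the Markus–Yamabe conjecture, Adv. Math. 131 (1997), 453–457.
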